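# Deep synthesis representation of convex regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep synthesis regularization (DESYRE) solves an inverse problem by penalizing the $\ell^1$-norm of coefficients from which a nonlinear operator synthesizes the signal. For linear synthesis operators, the resulting signal priors are well understood. In this paper we determine which convex priors arise from nonlinear ones. A convex regularizer with compact sublevel sets is induced by a weakly continuous Lipschitz synthesis operator if and only if the signals having a subgradient of norm at most $s$ form a set of dimension $O(s^2)$. The same condition gives the least Lipschitz constant up to a universal factor. For polyhedral norms we construct finite ReLU networks that attain the lower bound up to an explicit additive term. For anisotropic total variation on $N\times N$ images, the optimal constant is of order $N$, whereas linear synthesis requires $e^{cN^2}$. Total variation in the continuum and some frame analysis priors have no deep synthesis form.

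## 1 Introduction

We consider the recovery of a signal $u\in U$ from data $v=Ku+z$. Here $K\colon U\to V$ is a bounded linear operator between real Hilbert spaces and $z$ is noise. Stable recovery needs a prior, which can be imposed on the signal or on coefficients that generate it. We ask when these two choices give the same method.

### 1.1 Variational and synthesis regularization

Variational regularization with a convex functional $R\colon U\to[0,\infty]$ solves
$$\|Ku-v\|^2+\alpha R(u)\to\min_u. \tag{1}$$
DESYRE, introduced by Obmann, Schwab and Haltmeier [1], solves
$$\|K D(\xi)-v\|^2+\alpha\|\xi\|_1\to\min_\xi \tag{2}$$
and returns $D(\xi)$. The synthesis operator $D\colon\ell^2(\Lambda)\to U$ may be nonlinear, and $\Lambda$ is at most countable.

The analysis in [1] uses weak sequential continuity of $D$ for well-posedness, and Lipschitz continuity for convergence of the signals. We call an operator with both properties *admissible*. Weights $w_\lambda\ge\underline w>0$ in the penalty, as in [1], can be absorbed into $D$ at the cost of a factor $1/\underline w$ in its Lipschitz constant. We therefore use unit weights.

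Every admissible $D$ induces the regularizer
$$R_D(u):=\inf\{\|\xi\|_1 : D(\xi)=u\}.$$
Our question is which convex $R$ have the form $R_D$, and how stable $D$ can be. In other words, we want to compute
$$L(R):=\inf\{\operatorname{Lip}(D): D\text{ admissible},\ R_D=R\}\in[0,\infty].$$

### 1.2 Linear synthesis and reparametrization

For linear $D$, the functional $R_D$ is an atomic norm [2]. Elad, Milanfar and Rubinstein [3] showed that finite-dimensional $\ell^1$-analysis priors have a linear synthesis form, in general with a very large dictionary. Total variation is treated in [4], and general polyhedral norms in [5]. These constructions need an atom for every antipodal pair of extreme points of the unit ball. They cannot represent norms with uncountably many extreme points, and the resulting operator norm can be exponentially large.

Regularizers induced by nonlinear maps have mostly been studied for quadratic penalties and specified architectures, see [6, 7] and the general framework in [8]. Covering a given set by Lipschitz images is the subject of [9, 10]. Our problem is two-sided: for every $t$, the $\ell^1$-ball of radius $t$ must be mapped exactly onto $\{R\le t\}$. We know of no earlier characterization for this problem.

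### 1.3 Deep synthesis representation

Let $M(s,t)$ be the set of signals with $R(u)\le t$ that have a subgradient of norm at most $s$. These signals satisfy the source condition of the denoising problem, with a source element of size at most $s$. We define
$$\kappa(R):=\sup_{s,t>0}\frac{\sqrt{\operatorname{sdim}M(s,t)}}{s}, \tag{3}$$
where $\operatorname{sdim}$ is a stratified box dimension. On compact semialgebraic sets it is the usual dimension.

Our main result, Theorem 2.6, states that
$$\kappa(R)\le L(R)\le10^4\,\kappa(R)$$
for every convex $R$ with compact sublevel sets and minimum zero. For a polyhedral norm whose unit ball has Euclidean radius $\varrho$, Theorem 3.3 improves this to
$$\kappa(R)\le L(R)\le\kappa(R)+3\varrho\le4\kappa(R),$$
with a finite ReLU network as synthesis operator.

The lower bound rests on the familiar fact that a source condition for the $\ell^1$-norm forces sparsity [11]. The main work is the converse. It uses digit expansions of sets of finite box dimension, in the spirit of [10], and an extension argument related to Lipschitz extension on trees [12].

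### 1.4 Outline

Section 2 proves the characterization. Section 3 constructs the ReLU networks. Section 4 treats standard regularizers, compares with linear synthesis and gives a lower bound for approximate representations. Section 5 closes with open questions.

## 2 Representation analysis

### 2.1 Equivalence of the methods

**Assumption 2.1.**

- (A1) $R\colon U\to[0,\infty]$ is convex and lower semicontinuous, and $\min R=0$.
- (A2) The sets $\{R\le t\}$ are compact.

We assume (A1) throughout and say when (A2) is needed. We use the following standard facts [13]. For $u\in\operatorname{dom}R$, the proximal curve $u_\tau=\operatorname{prox}_{\tau R}(u)$ is continuous on $[0,\infty)$, starts at $u$ and satisfies $R(u_\tau)\le R(u)$. For $\tau>0$, the vector $(u-u_\tau)/\tau$ belongs to $\partial R(u_\tau)$, and its norm is at most that of any element of $\partial R(u)$.

The $\ell^1$-balls are weakly sequentially compact in $\ell^2(\Lambda)$. For admissible $D$, the infimum defining $R_D$ is therefore attained when finite, and $R_D$ is lower semicontinuous.

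**Proposition 2.2 (Equivalence).** *For admissible $D$ the following are equivalent:*

- (a) *$R_D=R$.*
- (b) *For all $K$, $v$ and $\alpha>0$, the operator $D$ maps the set of minimizers of (2) onto that of (1).*
- (c) *The same holds for $K=\mathrm{Id}$, one $\alpha>0$ and all $v$.*

*Proof.* The images of the minimizers of (2) are exactly the minimizers of (1) with $R_D$ in place of $R$. Hence (a) implies (b), which implies (c).

Assume (c), and put $f=\frac12\|\cdot\|^2+\frac\alpha2R$ and $g=\frac12\|\cdot\|^2+\frac\alpha2R_D$. For every $v$, the common minimizer is a subgradient at $v$ of both finite convex functions $f^*$ and $g^*$. Thus $g^*=f^*-c$ for a constant $c$. It follows that $g\ge g^{**}=f+c$, with equality at all these minimizers, that is, on $\operatorname{dom}\partial R$. Proximal curves and the lower semicontinuity of $g$ extend the equality to $\operatorname{dom}R$. Finally $c=0$, because $\min R=\min R_D=0$. ∎

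In particular, letting $D$ depend on $\alpha$, as [1] does, yields no further convex methods.

### 2.2 Dimension of source sets

By the sum rule for subdifferentials, $u\in M(s,t)$ if and only if $R(u)\le t$ and
$$R(x)\ge R(u)-s\|x-u\|\qquad\text{for all }x\in U. \tag{4}$$
Hence $M(s,t)$ is closed, and it is compact under (A2).

**Definition 2.3 (Stratified dimension).** For a compact set $A$, let $\operatorname{sdim}A$ be the least integer $k\ge0$ with the following property. There are compact sets
$$\emptyset=A_{-1}\subseteq A_0\subseteq\dots\subseteq A_k=A$$
such that every compact subset of each $A_j\setminus A_{j-1}$ has upper box dimension at most $k$. If there is no such $k$, put $\operatorname{sdim}A=\infty$.

The differences $A_j\setminus A_{j-1}$ are $\sigma$-compact, so $\dim_HA\le\operatorname{sdim}A\le\lceil\overline{\dim}_BA\rceil$.

**Proposition 2.4 (Lower bound).** *Let $R=R_D$, where $D$ is admissible and $L$-Lipschitz. Then:*

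- (a) *$\dim_HM(s,t)\le L^2s^2$ for all $s,t>0$.*
- (b) *Under (A2), also $\operatorname{sdim}M(s,t)\le L^2s^2$, and so $\kappa(R)\le L$.*

*Proof.* Let $u=D(\xi)\in M(s,t)$ with $\|\xi\|_1=R(u)$, and let $I\subseteq\operatorname{supp}\xi$ be finite. Obtain $\zeta$ by reducing the modulus of each entry in $I$ by a small $\tau>0$. By (4),
$$R(u)-\tau|I|=\|\zeta\|_1\ge R(D(\zeta))\ge R(u)-sL\tau\sqrt{|I|}.$$
So $\xi$ has at most $k:=\lfloor L^2s^2\rfloor$ nonzero entries. Write $\Sigma_j$ for the set of vectors with at most $j$ nonzero entries and $\ell^1$-norm at most $t$. Then $M(s,t)\subseteq D(\Sigma_k)$, which gives (a).

Each $\Sigma_j$ is weakly sequentially compact. Under (A2), the sets $A_j:=M(s,t)\cap D(\Sigma_j)$ are therefore compact. Let $Z\subseteq A_j\setminus A_{j-1}$ be compact.

Suppose that $\Sigma_j\cap D^{-1}(Z)$ contains a sequence $\xi_n$ with pairwise different supports. A subsequence converges weakly to some $\xi\in\Sigma_j$ with $D(\xi)\in Z$. Since $D(\xi)\notin A_{j-1}$, the vector $\xi$ has exactly $j$ nonzero entries. Then $\operatorname{supp}\xi_n=\operatorname{supp}\xi$ eventually along the subsequence, a contradiction.

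Thus $Z$ is covered by finitely many Lipschitz images of bounded subsets of $\mathbb R^j$. Its upper box dimension is at most $j\le k$. ∎

### 2.3 Extension from prescribed coefficients

For the converse we assign a coefficient vector to every signal and then extend the inverse map. The extension must satisfy $R(D(\zeta))\le\|\zeta\|_1$ everywhere, which Kirszbraun's theorem does not provide.

**Lemma 2.5 (Constrained extension).** *Suppose that every $u\in\operatorname{dom}R$ is assigned a vector $\xi(u)\in\ell^2(\Lambda)$ and a curve $\gamma_u\colon[0,\infty)\to U$ such that:*

- (E1) *$\gamma_u$ is $L$-Lipschitz and $\gamma_u(0)=u$;*
- (E2) *$\gamma_u(r)=\gamma_{u'}(r)$ whenever $\|\xi(u)-\xi(u')\|<2r$;*
- (E3) *$R(\gamma_u(r))\le\|\zeta\|_1$ whenever $\|\zeta-\xi(u)\|<r$.*

*Then there is an $L$-Lipschitz map $D_0\colon\ell^2(\Lambda)\to U$ with $D_0(\xi(u))=u$ and $R(D_0(\zeta))\le\|\zeta\|_1$ for all $u$ and $\zeta$.*

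*Proof.* Let $d(\zeta)=\inf_u\|\zeta-\xi(u)\|$. For $r>d(\zeta)$ put $g_\zeta(r)=\gamma_u(r)$, where $u$ is any signal with $\|\zeta-\xi(u)\|<r$. This is well defined by (E2) and $L$-Lipschitz in $r$ by (E1). Set $D_0(\zeta)=\lim_{r\downarrow d(\zeta)}g_\zeta(r)$. Then $D_0(\xi(u))=u$. The bound on $R(D_0(\zeta))$ follows from (E3) and lower semicontinuity.

Given $\zeta$ and $\zeta'$, define $r^*$ by $2r^*=d(\zeta)+d(\zeta')+\|\zeta-\zeta'\|$. Then $r^*\ge\max\{d(\zeta),d(\zeta')\}$, and (E2) gives $g_\zeta(r)=g_{\zeta'}(r)$ for $r>r^*$. Hence
$$\|D_0(\zeta)-D_0(\zeta')\|\le L\bigl(2r^*-d(\zeta)-d(\zeta')\bigr)=L\|\zeta-\zeta'\|.\qquad∎$$

### 2.4 Characterization

**Theorem 2.6 (Deep synthesis representation).** *Let Assumption 2.1 hold. Then $R=R_D$ for some admissible $D$ if and only if $\kappa(R)<\infty$. Moreover,*
$$\kappa(R)\le L(R)\le10^4\,\kappa(R).$$

The coefficient vector of $u$ will consist of a small address that identifies $u$, and one large entry that raises the $\ell^1$-norm to $R(u)$. The address is written in base 3 into few coordinates. New coordinates are opened only at scales at which $R$ is steep at $u$.

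*Proof.* The lower bound is Proposition 2.4. After rescaling the norm of $U$, it remains to assume $\kappa(R)\le1$ and to construct $D$ with $\operatorname{Lip}(D)\le10^4$. Write $\underline R(u,r)=\min_{\|x-u\|\le r}R(x)$.

**Step 1: Descent estimates.** For $s<1$ the set $M(s,t)$ has box dimension zero, so it contains no nonconstant curve. It contains the convex set of minimizers of $R$, and it contains the proximal curve of each of its points. Hence $R$ has a unique minimizer $u_*$, and $M(s,t)=\{u_*\}$.

For $u\in\operatorname{dom}R$ and $s<1$, a minimizer of $R+s\|\cdot-u\|$ satisfies (4), so it equals $u_*$. Letting $s\uparrow1$ and using convexity, we get
$$\|u-u_*\|\le R(u),\qquad \underline R(u,r)\le(R(u)-r)_+. \tag{5}$$

Next let $s>0$, and let $Y\subseteq\{R\le t\}$ be compact and disjoint from $M(s,t)$. Then, for all sufficiently small $r$,
$$\underline R(u,r)\le R(u)-sr\qquad\text{for all }u\in Y. \tag{6}$$
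Indeed, each $u\in Y$ has a point $x\ne u$ with $R(x)<R(u)-s\|x-u\|$. By lower semicontinuity, the same $x$ works for all $u'\in Y$ near $u$. Convexity gives (6) for these $u'$ and $r\le\|x-u\|/2$. A finite subcover proves the claim.

**Step 2: A filtration.** Fix $t\in2^{\mathbb Z}$ and put $X=\{R\le t\}$. For every integer $\nu\ge0$, choose a chain $A_0^\nu\subseteq\dots\subseteq A^\nu_{4^\nu}=M(2^\nu,t)$ as in Definition 2.3, repeating sets if necessary.

List the sets $M(2^{\nu-1},t)\cup A_j^\nu$ in lexicographic order of $(\nu,j)$ as $F_1\subseteq F_2\subseteq\cdots$, and put $F_0=\emptyset$. The positions $l$ belonging to $\nu$ satisfy $4^{\nu-1}<l\le2\cdot4^\nu$. Hence, for $l\ge1$:

- (F1) compact subsets of $F_l\setminus F_{l-1}$ have upper box dimension less than $4l$;
- (F2) $M(\sqrt l/3,t)\subseteq F_l$.

**Step 3: Scales and nets.** Put $r_j=3^{-j}t/100$ for $j\ge0$. For $m\ge0$, *block* $m$ consists of the levels $j$ with $2^m\le j<2^{m+1}$. Its precision is $\varepsilon_m=r_{2^{m+2}}$.

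We choose integers $0=m_0<m_1<\cdots$ recursively and write $\delta_i=\varepsilon_{m_i}/2$. Given $m_{i-1}$, consider for $0\le l<i$ the compact sets
$$Y_{i,l}=\{u\in X:\operatorname{dist}(u,F_l)\ge\delta_{i-1}/2\},\qquad Z_{i,l}=Y_{i,l}\cap F_{l+1},$$
where $Y_{i,0}=X$. Take $m_i$ so large that, for all these $l$:

- (S1) for $m\ge m_i$, the set $Z_{i,l}$ has an $(\varepsilon_m/2)$-net with at most $2^{26(l+1)2^m}$ points;
- (S2) for $j\ge2^{m_i}$ and $u\in Y_{i,l}$, we have $\underline R(u,100r_j)\le R(u)-\frac{100}{3}\sqrt l\,r_j$.

Condition (S1) can be met by (F1), because $3^{16}<2^{26}$. Condition (S2) can be met by (F2) and (6).

*Stage* $i$ consists of the blocks $m$ with $m_i\le m<m_{i+1}$. For each such block form a finite list of points. It starts with the nets of $Z_{i,0},\dots,Z_{i,i-1}$ from (S1), in this order, and ends with an $\varepsilon_m$-net of $X$. For $u\in X$, let $n_m(u)$ be the position of the first point of the list within distance $\varepsilon_m$ of $u$.

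**Step 4: The coefficients.** Let $t/2<R(u)\le t$. Define $l_{-1}=l_0=0$ and, for $i\ge1$,
$$l_i=\begin{cases}l_{i-1}+1&\text{if }\operatorname{dist}(u,F_{l_{i-1}+1})>\delta_i,\\ l_{i-1}&\text{otherwise.}\end{cases}$$
By induction, $l_i\le i$ and $\operatorname{dist}(u,F_{l_i})>\delta_i$ for $i\ge0$. For a level $j$ in stage $i$, write $l(j)=l_{i-1}$. Then $l(1)=0$ and $l(j)\le l(j+1)\le l(j)+1$.

Call stage $i$ *regular* for $u$ if $i\ge1$ and $l_{i-1}=l_{i+1}$. Denote this common value by $l$. In that case
$$\operatorname{dist}(u,F_l)>\delta_{i-1},\qquad\operatorname{dist}(u,F_{l+1})\le\delta_{i+1}\le\delta_{i-1}/2.$$
So $\operatorname{dist}(u,Z_{i,l})\le\delta_{i+1}\le\varepsilon_m/2$ for every block $m$ of the stage. By (S1),
$$n_m(u)<2^{27(l+1)2^m}. \tag{7}$$
At most $2l_{i-1}+3$ of the stages $0,\dots,i$ are irregular, since $\sum_{i'=1}^{i-2}(l_{i'+1}-l_{i'-1})\le2l_{i-1}$.

Let $\Lambda_t$ index an orthonormal system with two kinds of vectors. There are *registers* $f_0,f_1,\dots$, and there is one *label* $g_{i,\mathbf n}$ for each stage $i$ and each tuple $\mathbf n$ of list positions for its blocks. Define vectors $a_j(u)$ with entries in $\{0,1\}$ as follows.

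- In an irregular stage $i$, the vector at the first level is the label $g_{i,\mathbf n}$ with $\mathbf n=(n_m(u))_{m_i\le m<m_{i+1}}$. The other vectors of the stage are zero.
- In a block $m$ of a regular stage, write $n_m(u)=\sum_k\beta_k2^k$ in binary. For $0\le h<2^m$, put $a_{2^m+h}(u)=\sum_{q\ge0}\beta_{q2^m+h}f_q$.

By (7), each $a_j(u)$ is a label or is supported on the first $27(l(j)+1)$ registers. Thus $\|a_j(u)\|_1\le27j$. The address $\eta(u)=\sum_{j\ge1}r_ja_j(u)$ therefore satisfies $\|\eta(u)\|_1\le21r_0<t/4$.

Carry out this construction for all $t\in2^{\mathbb Z}$, with disjoint sets $\Lambda_t$. Let $\Lambda$ be their union together with one further index $0$. Put $\xi(u_*)=0$ and
$$\xi(u)=\bigl(R(u)-\|\eta(u)\|_1\bigr)e_0+\eta(u).$$
Then $\|\xi(u)\|_1=R(u)$, and $\xi(u)_0\ge t/4$ whenever $t/2<R(u)\le t$.

**Step 5: The curves.** For $j\ge1$, let $m$ be the last block that ends at or before level $j$. Let $z_j$ be point number $n_m(u)$ of its list. This point is determined by $a_1(u),\dots,a_j(u)$, and $\|z_j-u\|\le\varepsilon_m\le r_j$.

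Fix once and for all a minimizer of $R$ on each closed ball that meets $\operatorname{dom}R$. Let $y_j$ be this minimizer for the ball of radius $101r_j$ around $z_j$, and put $y_0=u_*$. Using (5) for $j=0$, we have
$$\|y_j-u\|\le102r_j,\qquad R(y_j)\le\underline R(u,100r_j)\qquad(j\ge0).$$
Let $\gamma_u$ interpolate linearly between the values $\gamma_u(r_j/12)=y_j$. Put $\gamma_u(0)=u$ and $\gamma_u(r)=u_*$ for $r\ge r_0/12$. Let $\gamma_{u_*}$ be constant. Then (E1) holds with $L=2448$.

To check (E2), let $u\ne u'$ and $\|\xi(u)-\xi(u')\|<2r$. Suppose first that both signals belong to the same $t$, and let $j$ be the first level with $a_j(u)\ne a_j(u')$. In some coordinate their addresses differ by at least $r_j-\sum_{j'>j}r_{j'}=r_j/2$. Hence $r>r_{j-1}/12$, and the two curves agree at $r$.

Otherwise, if $u\ne u_*$, the first label of $u$ has coefficient $r_1$ in $\xi(u)$ and $0$ in $\xi(u')$. This gives $r>r_0/6$ and $\gamma_u(r)=u_*$. The same argument gives $\gamma_{u'}(r)=u_*$.

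To check (E3), we may assume $r_j/12\le r\le r_{j-1}/12=r_j/4$ for some $j\ge1$. By convexity, $R(\gamma_u(r))\le\underline R(u,100r_j)$.

Put $l=l(j)$. Let $I$ consist of the index $0$, the first $27(l+1)$ registers and the labels that $u$ uses up to level $j$. Then $|I|\le31(l+1)$. The vectors $a_1(u),\dots,a_j(u)$ are supported in $I$, and $a_{j+q}(u)$ has at most $27q$ nonzero entries outside $I$. For $\|\zeta-\xi(u)\|<r$ we obtain
$$\|\zeta\|_1\ge R(u)-\sum_{q\ge1}27q\,r_{j+q}-\sqrt{|I|}\,r\ge R(u)-23\sqrt{l+1}\,r_j.$$
This implies $\|\zeta\|_1\ge\underline R(u,100r_j)$. For $l=0$ use (5). For $l\ge1$ use (S2), noting that $u\in Y_{i,l}$ for the stage $i$ containing $j$, and that $23\sqrt2<100/3$.

Lemma 2.5 now gives a $2448$-Lipschitz map $D_0$.

**Step 6: Weak continuity.** Let $\Lambda_t^j\subset\Lambda_t$ be the finite set of indices that occur in $a_1(u),\dots,a_j(u)$ for some $u$, with $\Lambda_t^0=\emptyset$. The set
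$$C_t=\Bigl\{\eta\in\ell^2(\Lambda_t):\ \sum_{\lambda\notin\Lambda_t^j}|\eta_\lambda|\le\sum_{j'>j}27j'r_{j'}\ \text{ for all }j\ge0\Bigr\}$$
is compact and convex. It contains all addresses belonging to $t$ and lies in the ball of radius $t/4$.

Let $P_t$ be the metric projection onto $C_t$. It does not increase the modulus of any entry, because $C_t$ is stable under decreasing moduli. It also maps weakly convergent sequences to strongly convergent ones. To see this, use compactness and pass to the limit in the variational inequality that defines $P_t$.

Let $\chi_t$ equal $0$ on $(-\infty,t/8]$ and $1$ on $[t/4,\infty)$, and be affine in between. Define
$$Q(\zeta)=\zeta_0e_0+\sum_t\chi_t(\zeta_0)\,P_t(\zeta|_{\Lambda_t}).$$
Then $Q(\xi(u))=\xi(u)$ and $\|Q(\zeta)\|_1\le\|\zeta\|_1$. The intervals $(t/8,t/4)$ are disjoint, so
$$\sum_t\tfrac t4\,|\chi_t(\zeta_0)-\chi_t(\zeta_0')|\le2|\zeta_0-\zeta_0'|.$$
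Hence $Q$ is $3$-Lipschitz.

Along a weakly convergent sequence, every summand of $Q$ converges strongly. The summands with large $t$ vanish, and those with small $t$ have a uniformly small sum. So $Q$ is weak-to-strong sequentially continuous.

Thus $D=D_0\circ Q$ is admissible, with $\operatorname{Lip}(D)\le7344$. The bound $R(D(\zeta))\le\|\zeta\|_1$ gives $R\le R_D$. The identities $D(\xi(u))=u$ and $\|\xi(u)\|_1=R(u)$ give equality. ∎

## 3 ReLU synthesis operator

In this section $R$ is a polyhedral norm on Euclidean $\mathbb R^n$, with dual unit ball $P$. For a polytope $F$, let $F^a$ be the face on which $\langle\cdot,a\rangle$ is maximal. Then $\partial R(u)=P^u$, and
$$F^{a+h}=(F^a)^h\subseteq F^a\qquad\text{for all sufficiently small }h. \tag{8}$$
For a face $F$ of $P$, the cone $\{u:F\subseteq P^u\}$ has dimension $\operatorname{codim}F$. So (3) becomes
$$\kappa(R)=\max_F\frac{\sqrt{\operatorname{codim}F}}{\operatorname{dist}(0,F)}, \tag{9}$$
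where $F$ runs over the nonempty proper faces of $P$.

Let $\varrho=\max_{R(u)\le1}\|u\|$. The nearest facet of $P$ has distance $1/\varrho$ from the origin, so $\varrho\le\kappa(R)$.

By *piecewise linear* we mean continuous with finitely many affine pieces. Every such map between Euclidean spaces is computed exactly by a finite ReLU network [14].

### 3.1 Descent layer

The last part of the network lowers $R$ to a prescribed level by steepest descent. Its nonexpansiveness is the standard one for Moreau's sweeping process [15]. Put $s(y)=\max\{1/\varrho,\operatorname{dist}(0,P^y)\}$.

**Lemma 3.1.** *There is a piecewise linear map $\Gamma\colon\mathbb R^n\times[0,\infty)\to\mathbb R^n$ such that:*

- (a) *$R(\Gamma(x,\mu))\le\mu$ and $\|\Gamma(x,\mu)-x\|\le\varrho\,(R(x)-\mu)_+$;*
- (b) *$\Gamma(\cdot,\mu)$ is $1$-Lipschitz;*
- (c) *if $y=\Gamma(x,\mu)$, then $\|\Gamma(x,\mu')-y\|\le|\mu'-\mu|/s(y)$ for $\mu'$ near $\mu$.*

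*Proof.* Let $p(x)$ be the element of least norm in $P^x$. For $x\ne0$, the vector $p=p(x)$ belongs to $(P^x)^{-p}$. By (8), $p(x-\tau p)=p$ for small $\tau\ge0$. Follow this ray as long as the identity persists. Along it $R$ decreases at the rate $\|p\|^2$, so we stop at a finite point $x'$.

At this point $p\in P^{x'}$ and $p(x')\ne p$, so $\|p(x')\|<\|p\|$. Since $P$ has finitely many faces, repeating the procedure gives a polygon that ends at $0$. Let $\Gamma(x,\mu)$ be the point of the polygon at which $R$ equals $\min\{\mu,R(x)\}$.

For $0<\mu<R(x)$, away from the corners, the speed with respect to $\mu$ is $1/s(\Gamma)\le\varrho$. This gives (a). It also gives (c), since $s(y')\ge s(y)$ for $y'$ near $y$ by (8).

The derivative $\partial_\mu\Gamma$ lies in the normal cone of $\{R\le\mu\}$ at $\Gamma$. Hence $\|\Gamma(x,\mu)-\Gamma(x',\mu)\|$ is nondecreasing in $\mu$. It equals $\|x-x'\|$ for large $\mu$, which proves (b).

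Finally, there are only finitely many possible sequences of directions. For each of them, the graph of $\Gamma$ is described by a quantified Boolean combination of linear inequalities. By Fourier–Motzkin elimination, the continuous map $\Gamma$ is piecewise linear. ∎

### 3.2 A tree of orthonormal systems

We use finite rooted trees in which every non-root node $\omega$ carries a unit vector $a_\omega$ and a number $\theta_\omega\in(0,\frac1{10}]$. Paths $(\omega_1,\dots,\omega_k)$ start at a child of the root. We call coefficients $c_1,\dots,c_k>0$ *adapted* to the path if $c_{i+1}\le\theta_{\omega_i}c_i$ for all $i<k$.

**Lemma 3.2.** *For every $B>0$ there is such a tree, with all leaves at depth $n$ and orthonormal vectors along each path, such that:*

- (a) *every $x\ne0$ equals $\sum_{i\le k}c_ia_{\omega_i}$ for some path and adapted coefficients;*
- (b) *if $c_1,\dots,c_k$ are adapted and $\|y-\sum_{i\le k}c_ia_{\omega_i}\|\le B\theta_{\omega_k}c_k$, then $\operatorname{codim}P^y\ge k$.*

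*Proof.* Attach the face $P$ to the root. Consider a node of depth less than $n$ with face $F$, and let $W$ be the orthogonal complement of the vectors on its path. By (8), each unit vector $a\in W$ has a number $\theta(a)\in(0,\frac1{10}]$ such that $F^{a+h}\subseteq F^a$ for $\|h\|\le(B+2)\theta(a)$.

By compactness of the sphere, finitely many of the cones
$$\{x\in W:\|x-\langle x,a\rangle a\|<\theta(a)\langle x,a\rangle\}$$
cover $W\setminus\{0\}$. Create one child for each of them, carrying $a$, $\theta(a)$ and the face $F^a$. Successive orthogonal decomposition gives (a).

For (b), let $F_0=P,F_1,\dots,F_k$ be the faces along the path. The functionals $\langle\cdot,a_{\omega_j}\rangle$ with $j\le i$ are constant on $F_i$, so $\operatorname{codim}F_i\ge i$.

Suppose $P^y\subseteq F_{i-1}$. We can write $y=\sum_{j<i}c_ja_{\omega_j}+c_i(a_{\omega_i}+h)$ with $\|h\|\le(B+2)\theta_{\omega_i}$. Hence
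$$P^y=F_{i-1}^{\,y}=F_{i-1}^{\,a_{\omega_i}+h}\subseteq F_i.$$
Induction gives $P^y\subseteq F_k$. ∎

### 3.3 The network

**Theorem 3.3 (Polyhedral norms).** *Every polyhedral norm $R$ on $\mathbb R^n$ equals $R_D$ for a finite ReLU network $D$ with*
$$\operatorname{Lip}(D)\le\kappa(R)+3\varrho.$$
*No admissible operator inducing $R$ has Lipschitz constant below $\kappa(R)$.*

*Proof.* The last statement is Proposition 2.4. Take a tree from Lemma 3.2, with $B$ chosen below. The inputs of the network are $\zeta_0$ and one variable $\zeta_\omega$ for each non-root node. Put $\varrho'=10\varrho/9$.

**Step 1: Decoding a path.** Let $\omega^-$ denote the parent of $\omega$, and let $\omega'$ run over the siblings of $\omega$. Define
$$\tilde\zeta_\omega=\min\Bigl\{\bigl(\zeta_\omega-\max_{\omega'}(\zeta_{\omega'})_+\bigr)_+,\ \theta_{\omega^-}\tilde\zeta_{\omega^-}\Bigr\},\qquad G(\zeta)=\varrho'\sum_\omega\tilde\zeta_\omega a_\omega.$$
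At depth one the second entry of the minimum is omitted.

The nodes with $\tilde\zeta_\omega>0$ form a path. Near a generic point, each of these values equals $\zeta_\omega$, or $\zeta_\omega-\zeta_{\omega'}$, or a fixed multiple, at most $\frac1{10}$, of the preceding value. Different depths use different inputs, and the vectors along the path are orthonormal. Therefore
$$\operatorname{Lip}(G)\le\varrho'\sqrt{2/(1-10^{-2})}\le1.6\,\varrho.$$

**Step 2: Choosing the level.** For each path $\pi=(\omega_1,\dots,\omega_n)$ to a leaf, put
$$c_1^\pi=(\zeta_{\omega_1})_+,\qquad c_i^\pi=\min\{(\zeta_{\omega_i})_+,\ \theta_{\omega_{i-1}}c^\pi_{i-1}\},\qquad x^\pi=\varrho'\sum_ic_i^\pi a_{\omega_i},$$
$$\Delta^\pi=R(G(\zeta)-x^\pi)+\Bigl|R(x^\pi)-(\zeta_0)_+-\sum_ic_i^\pi\Bigr|.$$
Each $c_i^\pi$ is $1$-Lipschitz. Hence $\operatorname{Lip}(\Delta^\pi)\le C_0$ for a constant $C_0\ge1$ that depends on $R$ and $n$ but not on the tree. We may therefore set $\varepsilon=1/(10nC_0)$ and use the tree with $B=2+2/\varepsilon$. Define
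$$\mu^\pi=(\zeta_0)_++\sum_i(c_i^\pi-\varepsilon\Delta^\pi)_+,\qquad\mu=\max_\pi\mu^\pi,\qquad D(\zeta)=\Gamma(G(\zeta),\mu(\zeta)).$$
This map is piecewise linear.

**Step 3: The induced regularizer.** Since $0\le\mu(\zeta)\le\|\zeta\|_1$, Lemma 3.1(a) gives $R\le R_D$ and $D(0)=0$.

Write $u\ne0$ as $u=\varrho'\sum_{i\le k}c_ia_{\omega_i}$ with adapted coefficients. Then $\sum_ic_i\le\frac{10}9c_1\le\|u\|/\varrho\le R(u)$. The vector
$$\xi=\Bigl(R(u)-\sum_ic_i\Bigr)e_0+\sum_ic_ie_{\omega_i}$$
thus has $\|\xi\|_1=R(u)$ and $G(\xi)=u$. For any $\pi$ extending the path we have $\Delta^\pi(\xi)=0$. Hence $\mu(\xi)=R(u)$ and $D(\xi)=u$. This proves $R_D=R$.

**Step 4: The Lipschitz constant.** It suffices to bound the derivative at a generic point $\zeta$. Near such a point, all functions above are affine and $\mu=\mu^\pi$ for one path $\pi$. We omit the superscript $\pi$.

The indices with $c_i>\varepsilon\Delta$ form an initial segment $\{1,\dots,k\}$. For $i\le k$, the function $c_i$ locally equals $\zeta_{\omega_i}$ or $\theta_{\omega_{i-1}}c_{i-1}$. A run of $m$ terms depending on the same input contributes one gradient entry of size at most $\sum_{j<m}10^{-j}\le\sqrt m$. Therefore
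$$\|\nabla\mu\|\le\sqrt{k+1}+k\varepsilon C_0\le\sqrt{k+1}+0.1. \tag{10}$$

We now show that $R$ is steep at $D(\zeta)$ when $k$ is large. Since $R(x)-\mu\le|R(x)-(\zeta_0)_+-\sum_ic_i|+n\varepsilon\Delta$, Lemma 3.1(a) and (b) give
$$\|D(\zeta)-x\|\le\|G(\zeta)-x\|+\varrho\,(R(x)-\mu)_+\le2\varrho\Delta.$$
If $k\ge2$, then $\Delta<c_k/\varepsilon$, and so
$$\Bigl\|D(\zeta)/\varrho'-\sum_{i<k}c_ia_{\omega_i}\Bigr\|\le2c_k+2c_k/\varepsilon\le B\theta_{\omega_{k-1}}c_{k-1}.$$
By Lemma 3.2(b), $\operatorname{codim}P^{D(\zeta)}\ge k-1$. With $s=s(D(\zeta))$ and $\kappa=\kappa(R)$, formula (9) gives $k-1\le\kappa^2s^2$. This inequality is trivial for $k\le1$.

Since $s\ge1/\varrho$, we get $(k+1)/s^2\le\kappa^2+2\varrho^2$. Lemma 3.1(b), (c) and (10) yield
$$\|D'(\zeta)\|\le1.6\,\varrho+\frac{\sqrt{k+1}+0.1}{s}\le1.7\,\varrho+\sqrt{\kappa^2+2\varrho^2}\le\kappa+3\varrho.\qquad∎$$

## 4 Examples

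For comparison with linear synthesis we use one observation. If a bounded linear operator $\Phi$ induces a norm $R$, then every extreme point of $\{R\le1\}$ has the form $\pm\Phi e_\lambda$. In dimension $n$ we also have $n\|\Phi\|^2\ge\sum_\lambda\|\Phi e_\lambda\|^2$.

### 4.1 Representable regularizers

**Group sparsity.** Let $R(u)=\sum_jw_j\|u_j\|$ on the Hilbert sum of spaces $\mathbb R^{d_j}$, with $0<w_j\to\infty$. If the nonzero groups of $u$ form the set $J$, the least squared norm of a subgradient is $\sum_{j\in J}w_j^2$. These signals form a set of dimension $\sum_{j\in J}d_j$. Hence
$$\kappa(R)=\sup_j\sqrt{d_j}/w_j.$$
The customary group weights $\sqrt{d_j}$ of [16] thus mark exactly the threshold for a deep synthesis form. No linear form exists once some $d_j\ge2$, because there are then uncountably many extreme points.

**Nuclear norm.** The $n\times n$ matrices of rank $r$ form a set of dimension $r(2n-r)$. Their least subgradient has Frobenius norm $\sqrt r$. So $\kappa(R)=\sqrt{2n-1}$, and $L(R)$ is of order $\sqrt n$.

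**Maximum norm.** For $R=\|\cdot\|_\infty$ on $\mathbb R^n$, formula (9) gives $\kappa(R)=\max_m\sqrt{m(n-m+1)}$, while $\varrho=\sqrt n$. Thus $L(R)=n/2+O(\sqrt n)$. A linear operator needs norm at least $2^{(n-1)/2}$.

### 4.2 Regularizers without a deep synthesis form

Suppose that one vector $p\in U$ is a subgradient of $R$ at every point of an infinite-dimensional convex cone. Then Proposition 2.4(a) excludes every admissible $D$. This does not require (A2).

**Total variation on $L^2(\mathbb R^2)$.** Let $z(x)$ equal $x$ for $|x|\le1$, $x/|x|$ for $1\le|x|\le2$, and $2x/|x|^2$ for $|x|\ge2$. Then $|z|\le1$ and $p=\operatorname{div}z\in L^2$, so $\langle p,u\rangle\le\mathrm{TV}(u)$. Equality holds for all radially nonincreasing Lipschitz functions that are constant for $|x|\le1$ and vanish for $|x|\ge2$. These form an infinite-dimensional cone.

**Frame analysis.** The vectors $e_1$ and $(e_{i+1}\pm2^{-i}e_i)/2$, $i\ge1$, form a frame of $\ell^2(\mathbb N)$ with bounds $1/2$ and $9/8$. Its $\ell^1$-analysis prior is
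$$R(u)=|u_1|+\sum_{i\ge1}\max\{|u_{i+1}|,\,2^{-i}|u_i|\}.$$
The vector $p=e_1+\sum_i2^{-i}e_i$ is a subgradient on the whole cone $\{u:0\le u_{i+1}\le2^{-i}u_i\text{ for all }i\}$. The gap between analysis and synthesis therefore persists for nonlinear synthesis operators.

### 4.3 Discrete total variation

Extend $N\times N$ images by zero, and let $\mathrm{TV}_N(u)$ be the sum of $|u_x-u_y|$ over the edges of $\mathbb Z^2$.

**Corollary 4.1.** *For $N\ge3$,*
$$N/9\le L(\mathrm{TV}_N)\le(N+3)/4,$$
*and a ReLU network satisfies the upper bound. Every linear operator inducing $\mathrm{TV}_N$ has norm at least $2^{(N-1)\lfloor N/3\rfloor/2}/(4N^2)$.*

*Proof.* The coarea formula and the inequality $|\partial A|\ge4\sqrt{|A|}$ give $\varrho=1/4$. Hence $\kappa(\mathrm{TV}_N)\le N/4$ by (9), and Theorem 3.3 gives the upper bound.

Put $g=\lceil N/3\rceil$ and $h=N-g+1\ge2N/3$. Let $\mathcal C$ be the cone of images $u(i,j)=w(\min\{i,h\},\min\{j,h\})$, where $w\ge0$ is nondecreasing in both variables. It has dimension $h^2$.

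The variation of any row or column is at least twice the mean of its last $g$ entries, with equality on $\mathcal C$. Thus $p(i,j)=\frac2g(\mathbf 1_{i\ge h}+\mathbf 1_{j\ge h})$ is a subgradient throughout $\mathcal C$. Since $\|p\|^2=8(N/g+1)<36$, we get $\kappa(\mathrm{TV}_N)\ge h/6\ge N/9$.

If a set of pixels $A$ and its complement in $\mathbb Z^2$ are both connected, then $\mathbf 1_A/|\partial A|$ is an extreme point of the unit ball. Indeed, if it is the midpoint of two elements of the ball, their differences vanish on all edges outside $\partial A$, so both are multiples of $\mathbf 1_A$. Its Euclidean norm is at least $1/(4N)$.

To obtain such sets, take the first column, the rows $3i-2$, and arbitrary pixels of the rows $3i-1$, for $1\le i\le\lfloor N/3\rfloor$. This gives $2^{(N-1)\lfloor N/3\rfloor}$ sets. The observation at the start of this section completes the proof. ∎

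### 4.4 Approximate representations

The dimension bound also restricts approximate representations, unless the number of coefficients is very large.

**Proposition 4.2.** *Let $D\colon\mathbb R^d\to U$ be $L$-Lipschitz with $L>0$, and let $R\le R_D\le(1+\varepsilon)R$ with $0<\varepsilon\le1$. Then $M(s,1)$ can be covered by at most $\bigl(d(1+4Ls/\varepsilon)\bigr)^{3L^2s^2}$ balls of radius $3\varepsilon/s$.*

*Proof.* Write $u\in M(s,1)$ as $D(\xi)$ with $\|\xi\|_1\le R(u)+\varepsilon$. Let $\zeta$ be the soft thresholding of $\xi$ at $\tau=\varepsilon/(Ls)^2$, and put $\eta=\xi-\zeta$. By (4),
$$\|\eta\|_1=\|\xi\|_1-\|\zeta\|_1\le\varepsilon+Ls\|\eta\|\le\varepsilon+\sqrt{\varepsilon\|\eta\|_1}.$$
So $\|\eta\|_1\le3\varepsilon$. It follows that $\zeta$ has at most $3L^2s^2$ nonzero entries and that $\|D(\zeta)-u\|\le\sqrt3\,\varepsilon/s$. The vectors of this sparsity and of norm at most $2$ have an $\varepsilon/(Ls)$-net of the stated size. Its image under $D$ provides the centres. ∎

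For $\mathrm{TV}_N$, consider the ball of radius $1/2$ in the span of $\mathcal C$ around the image given by $w(i,j)=i+j$. It lies in $\mathcal C\cap\{\mathrm{TV}_N\le10N^2\}$. Hence $M(6,1)$ contains an $h^2$-dimensional ball of radius $1/(20N^2)$. For $\varepsilon=N^{-3}$ and $N>10$, comparison of volumes gives
$$\tfrac49N^2\log(N/10)\le108\,L^2\log\bigl(d(1+24LN^3)\bigr).$$
With polynomially many coefficients, this accuracy therefore still requires a Lipschitz constant of order at least $N$.

## 5 Summary and outlook

We have characterized the convex regularizers with compact sublevel sets that DESYRE reproduces exactly. The only obstruction is the growth of the dimension of their source sets, and this growth determines the best Lipschitz constant up to a universal factor. For polyhedral norms, finite ReLU networks suffice, and they can be exponentially more stable than every linear synthesis operator inducing the same norm.

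Our operators are constructed rather than trained, they use very many coefficients, and the equivalence of (1) and (2) concerns global minimizers. It remains open how small a network with nearly optimal Lipschitz constant can be. Two further problems are the best constant in Theorem 2.6, which we have not optimized, and a characterization without compactness, where we have proved only a necessary condition.
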